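# Polars of five-dimensional spectrahedra can require arbitrarily many variables, with applications to robust multiobjective optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under spectrahedral uncertainty, the dual statement of the robust alternative theorem has a number of unknowns that is independent of the order of the matrices defining the uncertainty sets. We first show that the primal statement has no semidefinite form with this property. There are compact spectrahedra in $\mathbb R^5$ for which one robust linear inequality requires arbitrarily many auxiliary variables, even if linear matrix inequalities of any order are allowed. We then prove that $7sr(s+r)$ auxiliary variables suffice for a compact spectrahedron in $\mathbb R^s$ on which the defining pencil has corank at most $r$. For generic pencils this is $O(s^{5/2})$, whatever their order. Both results are applied to robust linear multiobjective optimization.

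*Keywords:* Alternative theorem; Linear matrix inequality; Polar of a spectrahedron; Auxiliary variables; Multiobjective optimization

## 1. Introduction

Consider the *robust linear inequality* system

$$x\in\mathbb R^n,\qquad a_j(u_j)^\top x\le b_j(u_j)\quad\text{for all }u_j\in U_j,\quad j=1,\dots,q, \tag{SR}$$

where $a_j(u)=a_j^0+\sum_{i=1}^s u^ia_j^i$ and $b_j(u)=b_j^0+\sum_{i=1}^s u^ib_j^i$. Each uncertainty set $U_j$ is a nonempty compact *spectrahedron*, that is, a set of the form

$$U=\Big\{u\in\mathbb R^s \;\Big|\; A(u):=A^0+\sum_{i=1}^s u^iA^i\succeq0\Big\} \tag{1.1}$$

with symmetric matrices $A^i$ of some order $m$. Put

$$\mathcal P(U):=\Big\{y\in\mathbb R^{s+1}\;\Big|\; y_0+\sum_{i=1}^s u^iy_i\ge0\ \text{ for all }u\in U\Big\}. \tag{1.2}$$

This cone is the homogeneous form of the polar of $U$. The $j$th constraint of (SR) says that

$$y_j(x):=\big(b_j^i-(a_j^i)^\top x\big)_{i=0}^s\in\mathcal P(U_j).$$

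Chuong [4] obtained an alternative theorem for (SR) whose dual statement is a system of linear matrix inequalities (LMIs) with $s+1$ multipliers per constraint, however large $m$ is. The primal statement is semi-infinite. Conic duality turns it into LMIs too [2], but introduces a matrix variable with $m(m+1)/2$ entries for each constraint. For polytopes, the Minkowski–Weyl theorem eliminates all of these variables. This leads to the following question.

*Does $\mathcal P(U)$ have an LMI description in which the number of auxiliary variables depends only on $s$?*

In other words, does an LMI in few variables always have a dual LMI in few variables?

Other measures of complexity behave well under duality. The least order of a semidefinite description, and its least block size, are essentially the same for a cone and its dual, by the factorization theorem of Gouveia, Parrilo and Thomas [8]; see also [1]. Lower bounds for these measures appear in [1,5,6], but they do not restrict the number of variables when the order is free. The spectrahedra whose polars need no auxiliary variable are the exceptional *doubly spectrahedral* sets of [10,14]. Semidefinite descriptions of smooth positively curved sets are constructed in [9,16], and the cones of strictly hyperbolic polynomials need no auxiliary variable [11]. Polars of spectrahedra do not in general satisfy these hypotheses. We know of no earlier answer to the question.

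Section 2 answers it in the negative, already for $s=5$. Section 3 shows that the failure can only come from large kernels of $A(u)$: the answer is affirmative when the corank is bounded, and hence for generic pencils. Section 4 gives the consequences for the alternative theorem and for robust multiobjective optimization.

## 2. Robust linear inequalities that need many variables

A *pencil* is an affine map with values in the real symmetric matrices. A set has an *LMI description with $h$ auxiliary variables* if it equals

$$\{y\mid \exists z\in\mathbb R^h,\ L(y,z)\succeq0\}$$

for a pencil $L$ of any finite order. A pencil is *strictly feasible* if it is positive definite somewhere. A feasible pencil can be made strictly feasible by restricting it to the affine hull of its spectrahedron and removing the common kernel of its values there (cf. [13]).

We use the following standard facts about semialgebraic sets [3].

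- They are closed under first-order definitions and admit semialgebraic selections.
- A semialgebraic map on an open set is analytic outside a relatively closed semialgebraic subset of smaller dimension.
- One has $\dim(\operatorname{cl}Z\setminus Z)<\dim Z$ for $Z\neq\emptyset$. In particular, a semialgebraic set with empty interior is nowhere dense.

Our first main result is the following.

**Theorem 2.1.** *For every integer $d\ge1$ there is a compact spectrahedron $U\subset\mathbb R^5$ with nonempty interior, defined by a pencil of order $(d+2)^2+10$, with the following property. If a set with closure $\mathcal P(U)$ has an LMI description with $h$ auxiliary variables, then*

$$h\ge 2d^{1/4}-7.$$

We construct a $d$-parameter family of spectrahedra and show that a generic member has this property. Counting parameters is a familiar way to bound the size of a description (see, e.g., [7]). Here the description has arbitrarily many coefficients, so a direct count gives nothing. We shall bound instead the dimension of a space of first-order deformations.

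Let $\Psi_d:=\operatorname{span}\{t^5,\dots,t^{d+4}\}$. For $0\ne\psi\in\Psi_d$ put

$$\alpha_\psi(t):=(1,t,t^2,t^3,t^4,\psi(t)).$$

We identify $y\in\mathbb R^6$ with the polynomial $y(t):=\alpha_\psi(t)^\top y$, and denote the space of these polynomials by $V_\psi$.

**Lemma 2.2.** *There are a nonempty open semialgebraic set $\Omega\subset\Psi_d\setminus\{0\}$ and a semialgebraic family $(U_\psi)_{\psi\in\Omega}$ of compact spectrahedra in $\mathbb R^5$, with nonempty interior and of order $(d+2)^2+10$, such that:*

(a) *every $y\in\mathcal P(U_\psi)$ is nonnegative on $[-1,1]$;*

(b) *for every $\tau=(\tau_1,\tau_2)\in\mathbb R^2$ there is $f_\tau\in\mathcal P(U_\psi)$, depending polynomially on $\tau$, whose coefficient of $\psi$ is $1$ and which vanishes at $\tau_1$ and $\tau_2$.*

**Proof.** Let $p_\tau(t):=(t-\tau_1)(t-\tau_2)$. For $\tau,\sigma\in\mathbb R^2$, let $\psi[\tau,\sigma,t]$ be the divided difference of $\psi$ at $\tau_1,\tau_2,\sigma_1,\sigma_2,t$. It is a symmetric polynomial of degree at most $d$ in these five variables. Hence

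$$\psi[\tau,\sigma,t]=\sum_{\mu,\nu\in\{0,\dots,d\}^2}D_{\mu\nu}(t)\,\tau^\mu\sigma^\nu,$$

where the matrix $D(t)$ is symmetric and linear in $\psi$. Let $\Omega$ consist of the nonzero $\psi$ for which $|\psi(t)|<1$ and the spectral norm satisfies $\|D(t)\|<1$ on $[-1,1]$. Define

$$k(\tau,\sigma,t):=p_\tau(t)p_\sigma(t)\Big(\psi[\tau,\sigma,t]+\sum_{\mu\in\{0,\dots,d\}^2}\tau^\mu\sigma^\mu\Big)=\sum_{\mu,\nu\in\{0,\dots,d+1\}^2}\Gamma_{\mu\nu}(t)\,\tau^\mu\sigma^\nu .$$

By Newton's interpolation formula, $p_\tau(t)p_\sigma(t)\psi[\tau,\sigma,t]$ equals $\psi(t)$ minus a polynomial of degree at most three in $t$. So the entries of $\Gamma$ lie in $V_\psi$, and we can write

$$\Gamma(t)=\sum_{i=0}^4t^i\,\Gamma^i+\psi(t)\Gamma^5$$

with symmetric matrices $\Gamma^i$ that depend affinely on $\psi$. Put

$$U_\psi:=\Big\{u\in[-1,1]^5\;\Big|\;\Gamma^0+\sum_{i=1}^5u^i\,\Gamma^i\succeq0\Big\}.$$

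We have $\Gamma(t)=S(t)^\top(D(t)+I)S(t)$, where $S(t)$ expresses the polynomials $p_\tau(t)\tau^\mu$ in the monomials of $\tau$. Thus $\Gamma(t)\succeq0$ on $[-1,1]$, and $U_\psi$ contains the curve $(t,t^2,t^3,t^4,\psi(t))$, $|t|\le1$. This proves (a). The curve affinely spans $\mathbb R^5$, so $U_\psi$ has nonempty interior.

Finally, let $f_\tau:=k(\tau,\tau,\cdot)$. Its coordinates are $\zeta^\top\Gamma^i\zeta$, $i=0,\dots,5$, where $\zeta=(\tau^\mu)_\mu$. Therefore $f_\tau\in\mathcal P(U_\psi)$. The other assertions in (b) follow from the formula for $k$. $\square$

**Proof of Theorem 2.1.** Let $\Omega_{h,\ell}$ be the set of $\psi\in\Omega$ for which $\mathcal P(U_\psi)$ is the closure of a set described by a strictly feasible pencil of order $\ell$ with $h$ auxiliary variables. This set is semialgebraic.

Requiring strict feasibility loses nothing. Indeed, $\mathcal P(U_\psi)$ has nonempty interior, so the affine hull of a describing spectrahedron projects onto $\mathbb R^6$. It can therefore be parametrized by $y$ and at most $h$ further variables.

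Put $N:=h+7$. We shall prove that

$$\operatorname{int}\Omega_{h,\ell}\ne\emptyset\quad\Longrightarrow\quad d\le N^4/16. \tag{2.1}$$

By Baire's theorem, the sets $\Omega_{h,\ell}$ with $h<2d^{1/4}-7$ then fail to cover $\Omega$, which proves the theorem.

*Step 1: A kernel with values in $\mathbb R^N$.* Suppose that $\Omega_{h,\ell}$ has an interior point, and select describing pencils $L_\psi$ semialgebraically. For $|t|\le1$, Lemma 2.2(a) shows that the function $(y,z)\mapsto y(t)$ has infimum $0$ on $\{L_\psi\succeq0\}$. Apply strong duality and take the square root of a dual solution, as in [8,15]. This gives a symmetric matrix $R_\psi(t)$ such that

$$y(t)=\operatorname{tr}\big(R_\psi(t)L_\psi(y,z)R_\psi(t)\big)\quad\text{for all }(y,z).$$

Select $R_\psi(t)$ semialgebraically. There are an open interval $I\subset[-1,1]$ and an open ball $\Omega'\subset\Omega_{h,\ell}$ such that $L_\psi$ and $R_\psi(t)$ are analytic in $(t,\psi)\in I\times\Omega'$.

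Define $\kappa_\psi(t,t')\in\mathbb R^N$ by

$$\kappa_\psi(t,t')^\top(y,z,1)=\operatorname{tr}\big(R_\psi(t)L_\psi(y,z)R_\psi(t')\big).$$

This map is analytic on $I\times I\times\Omega'$ and symmetric in $t,t'$. It satisfies

$$\kappa_\psi(t,t)=(\alpha_\psi(t),0,0). \tag{2.2}$$

By the Cauchy–Schwarz inequality,

$$\big(\kappa_\psi(t,t')^\top(y,z,1)\big)^2\le y(t)\,y(t')\quad\text{whenever }L_\psi(y,z)\succeq0. \tag{2.3}$$

Let $E_\psi(t):=\operatorname{span}\{\kappa_\psi(t,t')\mid t'\in I\}$. Choose $(t_0,\psi_0)\in I\times\Omega'$ at which this space has its largest dimension $e$, and a basis $\kappa_{\psi_0}(t_0,\theta_l)$, $l=1,\dots,e$. By maximality, the vectors $\kappa_\psi(t,\theta_l)$ form a basis of $E_\psi(t)$ for all $t$ in an open interval $I_0\ni t_0$ and all $\psi$ near $\psi_0$. Consequently,

$$\kappa_\psi(t,t')=\sum_{l=1}^e c_l(t,t',\psi)\,\kappa_\psi(t,\theta_l),\qquad t\in I_0,\ t'\in I, \tag{2.4}$$

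with analytic coefficients $c_l$. From now on, an omitted $\psi$ means $\psi_0$.

*Step 2: Bounded lifts of the polynomials $f_\tau$.* Let $W$ be the span of all $\kappa(t,t')$ with $t,t'\in I$. By (2.2), $W$ contains $\mathbb R^6\times\{0\}$. We claim that for each $\tau\in I^2$ there is $w\in W$ whose sixth coordinate is $1$ and which satisfies

$$\big(\kappa(\theta,\theta')^\top w\big)^2\le f_\tau(\theta)f_\tau(\theta')\quad\text{for all }\theta,\theta'\in I. \tag{2.5}$$

Take feasible points $(y^k,z^k)$ with $y^k\to f_\tau$, and project $(y^k,z^k,1)$ orthogonally onto $W$. The projection preserves the first six coordinates and all products with the vectors $\kappa(\theta,\theta')$. Finitely many of these vectors span $W$, so the projected sequence is bounded by (2.3). Any cluster point proves the claim.

Select $w=w(\tau_1,\tau_2)$ semialgebraically. The right-hand side of (2.5) is bounded uniformly in $\tau$, and it vanishes for $\theta\in\{\tau_1,\tau_2\}$. Hence

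$$w\text{ is bounded on }I^2,\qquad w(t,t')\perp E(t)+E(t'). \tag{2.6}$$

On $\{(t,t')\in I_0^2\mid t<t'\}$, the map $w$ is analytic outside a semialgebraic set of dimension at most one. The closure of that set meets the diagonal in finitely many points. So there is an open interval $I_1\subset I_0$ such that $w$ is analytic on the triangle

$$T:=\{(t,t')\in I_1^2\mid t<t'\}.$$

*Step 3: Deformations.* For $\chi\in\Psi_d$, let $\dot\kappa_\chi$ be the derivative of $\kappa_\psi$ at $\psi_0$ in the direction $\chi$. Put

$$F_\chi(t,t'):=\dot\kappa_\chi(t,t')^\top w(t,t'),\qquad (t,t')\in T.$$

This function is analytic on $T$ and linear in $\chi$. By (2.2), $\dot\kappa_\chi(t,t)$ is $\chi(t)$ times the sixth unit vector. Since $\dot\kappa_\chi$ is continuous and $w$ is bounded with sixth coordinate $1$,

$$\lim_{t'\downarrow t}F_\chi(t,t')=\chi(t),\qquad t\in I_1. \tag{2.7}$$

Now differentiate (2.4) in the direction $\chi$ and multiply by $w(t,t')$. The terms containing derivatives of the $c_l$ vanish by (2.6). Doing the same with $t$ and $t'$ interchanged in (2.4), we obtain

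$$F_\chi(t,t')=\sum_{l=1}^e c_l(t,t')\,\dot\kappa_\chi(t,\theta_l)^\top w(t,t')=\sum_{l=1}^e c_l(t',t)\,\dot\kappa_\chi(t',\theta_l)^\top w(t,t'). \tag{2.8}$$

*Step 4: The dimension count.* Fix an open rectangle $J\times J'\subset T$, and put $\rho:=e(N-e)\le N^2/4$. For $t\in J$, let $\mathcal R_t$ be the span of the functions

$$t'\in J'\ \mapsto\ c_l(t,t')\,w_i(t,t'),\qquad l\le e,\ i\le N.$$

Since $w(t,\cdot)$ takes its values in $E(t)^\perp$, we have $\dim\mathcal R_t\le\rho$. The first equality in (2.8) gives $F_\chi(t,\cdot)\in\mathcal R_t$ for all $\chi$. In the same way, the second equality shows that for each $t'\in J'$, all the functions $F_\chi(\cdot,t')$ on $J$ lie in one space of dimension at most $\rho$.

Choose $t^*\in J$ maximizing $\dim\mathcal R_{t^*}=:\rho'$. Choose $t_1',\dots,t'_{\rho'}\in J'$ such that evaluation at these points is injective on $\mathcal R_{t^*}$. For $t$ near $t^*$, this evaluation still has rank $\rho'$ on $\mathcal R_t$ by continuity, so it is still injective.

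Suppose that $F_\chi(\cdot,t_k')=0$ on $J$ for $k=1,\dots,\rho'$. Then $F_\chi(t,\cdot)=0$ on $J'$ for all $t$ near $t^*$. By analyticity $F_\chi=0$ on $T$, and (2.7) yields $\chi=0$. Thus the linear map

$$\chi\mapsto\big(F_\chi(\cdot,t_k')\big)_{k\le\rho'}$$

is injective, and its image has dimension at most $\rho'\rho$. Hence $d\le\rho^2\le N^4/16$, which is (2.1). $\square$

## 3. Robust linear inequalities with uncertainty of bounded corank

The *corank* of the description (1.1) is $\max_{u\in U}\dim\ker A(u)$. Our second main result bounds the number of variables in terms of it. No smoothness or curvature assumption is made.

**Theorem 3.1.** *Let $U\subset\mathbb R^s$, $s\geq 1$, be a nonempty compact spectrahedron (1.1) of corank at most $r$. Then $\mathcal P(U)$ has an LMI description with at most $7sr(s+r)$ auxiliary variables.*

For the proof, let $\mathcal L$ be a linear space of quadratic forms in $v\in\mathbb R^m$. Call a family of forms *$\mathcal L$-certified* if there is one symmetric matrix $Q(v)$ such that:

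- its entries belong to $\mathcal L$;
- $Q(v)\succeq0$ for all $v$;
- each member of the family equals $\operatorname{tr}(BQ(v))$ for some $B\succeq0$.

Taking block-diagonal matrices shows that the nonnegative combinations of members of finitely many certified families again form a certified family.

The next lemma modifies a polynomial kernel so that its coefficient matrix becomes positive semidefinite. This is in the spirit of Quillen's theorem [12], but the argument is local and elementary.

**Lemma 3.2.** *Suppose that $\mathcal L$ contains the forms $(A^iv)^\top A^jv$, $0\le i,j\le s$. Let $T\subset U$, let $\xi:T\to\mathbb R^e$ be any bounded map, and let $H(\xi,\xi')$ be an $m\times m$ matrix polynomial. Assume that:*

(a) *$(A(u)v)^\top H(\xi(u),\xi(u'))\,A(u')v\in\mathcal L$ for all $u,u'\in T$;*

(b) *for some $c>0$, the symmetric part of $H(\xi(u),\xi(u))$ is $\succeq cI$ for all $u\in T$.*

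*Then the forms $q_u(v):=(A(u)v)^\top H(\xi(u),\xi(u))A(u)v$, $u\in T$, are $\mathcal L$-certified.*

**Proof.** Replace $H(\xi,\xi')$ by $\frac12\big(H(\xi,\xi')+H(\xi',\xi)^\top\big)$. This preserves (a), (b) and $q_u$. Since $\operatorname{cl}\xi(T)$ is compact, it suffices to certify the forms $q_u$ with $\xi(u)$ near a given point of this closure. After a translation, that point is $0$.

Write $H=\sum_{\mu,\nu}H_{\mu\nu}\,\xi^\mu\xi'^\nu$, where $\mu,\nu$ run over one finite set of exponents. The block matrix $(H_{\mu\nu})$ is symmetric, and $H_{00}\succeq cI$. Put

$$\beta(\xi,\xi'):=-\frac c2+R\sum_{\mu\ne0}\xi^\mu\xi'^\mu .$$

For large $R$, a Schur complement shows that the block coefficient matrix $(\widetilde H_{\mu\nu})$ of $H+\beta I$ is positive semidefinite.

The forms

$$k_{uu'}(v):=(A(u)v)^\top(H+\beta I)(\xi(u),\xi(u'))\,A(u')v$$

belong to $\mathcal L$. They can be written as $\phi(u)^\top Q_0(v)\phi(u')$, where

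$$\phi(u)=\big(\xi(u)^\mu u^i\big)_{\mu,i}\quad(u^0:=1),\qquad Q_0(v)=\big((A^iv)^\top\widetilde H_{\mu\nu}A^jv\big)\succeq0 .$$

Choose $u_1,\dots,u_l\in T$ such that the $\phi(u_i)$ span the linear hull of $\phi(T)$. The matrix $(k_{u_iu_j}(v))_{i,j}$ then certifies all the forms $k_{uu}$.

Finally,

$$q_u=k_{uu}-\beta(\xi(u),\xi(u))\,\|A(u)v\|^2 .$$

We have $\beta(\xi,\xi)\le0$ near $0$, and the forms $\|A(u)v\|^2$ are certified by the Gram matrix of the vectors $A^iv$. $\square$

**Proof of Theorem 3.1.** If $U$ is a point, then $\mathcal P(U)$ is a half-space. Otherwise we may assume that $A$ is strictly feasible. The reduction recalled in Section 2 increases neither $s$ nor the corank, and the original cone is a linear preimage of the reduced one.

Since $U$ is compact and $A$ is strictly feasible, the cone $\{\lambda\in\mathbb R^{s+1}\mid\sum_i\lambda^iA^i\succeq0\}$ is pointed and is generated by $\{1\}\times U$. Hence the $A^i$ are linearly independent, and conic duality gives

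$$\mathcal P(U)=\big\{(\operatorname{tr}A^iZ)_{i=0}^s\mid Z\succeq0\big\}. \tag{3.1}$$

We shall find a small space $\mathcal L$ that certifies all the forms $v^\top A(u)v$, $u\in U$. We use twice the following consequence of a dimension count: a generic linear map $\mathbb R^m\to\mathbb R^k$ has no zero on a given semialgebraic set of unit vectors of dimension less than $k$.

*Step 1: Splitting off the kernel.* The unit vectors in $\bigcup_{u\in U}\ker A(u)$ form a set of dimension less than $k_1:=s+r$. Fix a $k_1\times m$ matrix $\Pi_1$ that is injective on each of these kernels.

Let $\Pi$ be a submatrix consisting of at most $r$ independent rows of $\Pi_1$, possibly none. Put

$$F:=\ker\Pi,\qquad U_\Pi:=\{u\in U\mid A(u)\text{ is positive definite on }F\}.$$

These finitely many relatively open sets cover $U$: for a given $u$, choose rows that restrict to a basis of the dual of $\ker A(u)$.

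For $u\in U_\Pi$, let $M(u)$ be the inverse of the compression of $A(u)$ to $F$, extended by zero on $F^\perp$. Then $I-M(u)A(u)$ vanishes on $F$, so it equals $E(u)\Pi$ for a unique matrix $E(u)$. We have $\Pi E=I$, $MAM=M$ and $MAE=0$. The last identity says that the range of $AE$ is orthogonal to $F$. Put

$$G(u):=E(u)^\top A(u)E(u)\succeq0,\qquad g_u:=M(u)A(u)v=v-E(u)\Pi v\in F.$$

It follows that

$$v^\top A(u)v=g_u^\top A(u)g_u+(\Pi v)^\top G(u)\Pi v,\qquad E(u)^\top A(u)v=G(u)\Pi v. \tag{3.2}$$

*Step 2: The space $\mathcal L$.* For $u,u'\in U_\Pi$ we have $(I-M(u)A(u))E(u')=E(u)$. Therefore

$$\Delta:=g_{u'}-g_u=-M(u)A(u)E(u')\Pi v\ \in\ S(u,u'):=M(u)\sum_{i=0}^s\operatorname{range}\big(A^iE(u')\big). \tag{3.3}$$

Each space $S(u,u')$ has dimension at most $(s+1)r$. Consider the unit vectors in all these spaces, for all $\Pi$, $u$ and $u'$. The closure of this set has dimension less than $k_2:=2s+(s+1)r$. So there are a $k_2\times m$ matrix $\Pi_2$ and $\delta>0$ such that

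$$\|\Pi_2w\|\ge\delta\|w\|\quad\text{on every }S(u,u'). \tag{3.4}$$

Let $\mathcal L$ be spanned by the forms

$$v^\top A^iv,\qquad (A^iv)^\top A^jv,\qquad(\Pi_1v)_k(\Pi_1v)_l,\qquad(\Pi_1v)_k(\Pi_2v)_l .$$

Then

$$\dim\mathcal L-(s+1)\le\frac{(s+1)(s+2)}2+\frac{k_1(k_1+1)}2+k_1k_2\le\Big(\frac32+\frac32+4\Big)sr(s+r). \tag{3.5}$$

*Step 3: Certification.* Cover $U$ by finitely many compact sets, each contained in some $U_\Pi$, and fix one of them. Choose $\varepsilon>0$ such that $G-\varepsilon G^2\succeq0$ on it.

Let the columns of $O(u)$ be an orthonormal basis of the orthogonal projection of $\sum_i\operatorname{range}(A^iE(u))$ onto $F$. Split the compact set into finitely many parts on which the number of these columns is constant, and let $T$ be one part. Let $\xi(u)$ list the entries of $A(u)$, $M(u)$, $E(u)$ and $O(u)$. This map is bounded on $T$.

For $u,u'\in T$ define

$$Y:=M(u)O(u'),\qquad C:=Y^\top\Pi_2^\top\Pi_2Y,\qquad P:=YC^{-1}Y^\top\Pi_2^\top\Pi_2 .$$

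If $O$ has no columns, put $P:=0$ and $\det C:=1$. The range of $Y$ is $S(u,u')$, and its singular values are bounded away from zero. By (3.4), $\det C$ is bounded away from zero too. Since $PY=Y$, (3.3) gives $P\Delta=\Delta$.

The matrix $P^\top A(u)-A(u)P$ is skew-symmetric. Substituting $g_{u'}=g_u+\Delta$, we therefore get

$$g_u^\top\big(A(u)+P^\top A(u)-A(u)P\big)g_{u'}=g_u^\top A(u)g_u+(Pg_u)^\top A(u)\Delta. \tag{3.6}$$

The first term on the right lies in $\mathcal L$ by (3.2). So does the second, because $Pg_u$ is linear in $(\Pi_2v,\Pi v)$ and $\Delta$ is linear in $\Pi v$.

Now put

$$H:=\det C\cdot\Big(M(u)\big(A(u)+P^\top A(u)-A(u)P\big)M(u')+\varepsilon E(u)E(u')^\top\Big).$$

This is a matrix polynomial in $(\xi(u),\xi(u'))$. It satisfies condition (a) of Lemma 3.2 by (3.6) and (3.2). For $u'=u$, its symmetric part is $\det C\cdot(M+\varepsilon EE^\top)$. The ranges of $M$ and $E$ span $\mathbb R^m$, so $M+\varepsilon EE^\top$ is positive definite and continuous on the compact set. Thus condition (b) holds as well.

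Applying the lemma and dividing by $\det C$, we find that the forms

$$g_u^\top A(u)g_u+\varepsilon\|G(u)\Pi v\|^2,\qquad u\in T,$$

are certified. The forms $(\Pi v)^\top(G(u)-\varepsilon G(u)^2)\Pi v$ are certified by the matrix $(\Pi v)(\Pi v)^\top$. By (3.2), the two forms add up to $v^\top A(u)v$. As there are finitely many parts $T$, the family $\{v^\top A(u)v\mid u\in U\}$ is certified by a single matrix $Q(v)$.

*Step 4: The description.* Extend $y(v):=(v^\top A^iv)_{i=0}^s$ to a basis $(y(v),z(v))$ of $\mathcal L$. Write $Q(v)=L(y(v),z(v))$ with $L$ linear.

By (3.1), every $y\in\mathcal P(U)$ is a finite sum $\sum_ky(v_k)$. Taking $z=\sum_kz(v_k)$ gives $L(y,z)\succeq0$.

Conversely, for $u\in U$ choose $B\succeq0$ with $v^\top A(u)v=\operatorname{tr}(BQ(v))$. Comparing coefficients in the basis gives

$$y_0+\sum_{i=1}^s u^iy_i=\operatorname{tr}\big(BL(y,z)\big)\quad\text{for all }(y,z).$$

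So $L(y,z)\succeq0$ implies $y\in\mathcal P(U)$. The number of auxiliary variables is bounded by (3.5). $\square$

**Corollary 3.3.** *Fix $s$ and $m$. For all $(A^0,\dots,A^s)$ outside a set of measure zero, if $U$ is nonempty and compact, then $\mathcal P(U)$ has an LMI description with at most $24s^{5/2}$ auxiliary variables.*

**Proof.** The symmetric matrices of corank $r$ have codimension $r(r+1)/2$. A generic pencil in $s$ variables misses them when $r(r+1)/2>s$. Hence $r\le\sqrt{2s}$, and Theorem 3.1 applies. $\square$

**Remark 3.4.** The corank never exceeds the order. So for $s=5$, the worst-case number of auxiliary variables at corank at most $r$ is both $\Omega(r^{1/8})$ and $O(r^2)$. We do not determine the exponent, nor whether Theorem 2.1 has an analogue for $s\le4$. Theorem 3.1 may greatly increase the order of the LMI, and we make no claim about running time.

## 4. Applications to robust multiobjective optimization

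Let $X$ be the solution set of (SR), and let $A_j^i$ be the matrices defining $U_j$. Given $c_1,\dots,c_p\in\mathbb R^n$, consider the problem

$$\min\ \big\{(c_1^\top x,\dots,c_p^\top x)\mid x\in X\big\}. \tag{RP}$$

A point $\bar x\in X$ is a *weakly Pareto solution* if no $x\in X$ satisfies $c_l^\top x<c_l^\top\bar x$ for all $l$. The *upper image* of (RP) is the set of attainable objective vectors plus $\mathbb R^p_+$. The hypothesis used in [4] is

$$X\neq\emptyset\quad\text{and the convex cone generated by }\{(a_j(u_j),b_j(u_j))\mid u_j\in U_j,\ j\le q\}\text{ is closed.} \tag{H}$$

Under a corank bound, both sides of the alternative can be written with a number of unknowns that does not depend on the orders of the uncertainty sets.

**Theorem 4.1.** *Suppose that each $U_j$ has corank at most $r$. There are pencils $L_j(y,z)$, depending only on $U_j$ and having at most $7sr(s+r)$ auxiliary variables each, with the following property. For all data satisfying (H) and all $\gamma\in\mathbb R^p$, exactly one of these systems is solvable:*

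(i) *$L_j(y_j(x),z_j)\succeq0$ for $j\le q$, and $c_l^\top x<\gamma_l$ for $l\le p$;*

(ii) *$\nu\in\mathbb R^p_+$, $\sum_l\nu_l=1$, $\lambda_j^0\ge0$ and $\sum_{i=0}^s\lambda_j^iA_j^i\succeq0$ for $j\le q$, and*

$$\sum_l\nu_lc_l+\sum_{j}\sum_{i=0}^s\lambda_j^ia_j^i=0,\qquad \sum_l\nu_l\gamma_l+\sum_{j}\sum_{i=0}^s\lambda_j^ib_j^i\le0 .$$

*In particular, under (H), a point $\bar x\in\mathbb R^n$ is a weakly Pareto solution of (RP) if and only if the LMIs $L_j(y_j(\bar x),z_j)\succeq0$ and system (ii) with $\gamma_l=c_l^\top\bar x$ are solvable.*

**Proof.** Take $L_j$ from Theorem 3.1. Then (i) is solvable exactly when some $x\in X$ satisfies $c_l^\top x<\gamma_l$ for all $l$.

By separation from the open negative orthant, this fails exactly when there is $\nu\in\mathbb R_+^p$ with $\sum_l\nu_l=1$ such that

$$\sum_l\nu_lc_l^\top x\ge\sum_l\nu_l\gamma_l\quad\text{for all }x\in X.$$

The case $p=1$ of [4, Theorem 2.1] states that, under (H), this inequality holds if and only if there are multipliers $\lambda_j^i$ as in (ii). The last assertion follows from the definition of a weakly Pareto solution. $\square$

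Without the corank bound, system (ii) keeps its number of unknowns, but the primal side has no comparable form.

**Theorem 4.2.** *For every integer $h\geq 1$ there is a problem (RP) with $n=p=6$, $q=1$ and $s=5$, satisfying (H), such that every LMI description of each of the following sets has at least $h$ auxiliary variables:*

- *the feasible set $X$;*
- *the upper image;*
- *the set of $\gamma$ for which some $x\in X$ satisfies $c_l^\top x<\gamma_l$ for all $l$.*

**Proof.** Take $U$ from Theorem 2.1 with $2d^{1/4}-7\ge h$. Put $a_1(u):=-(1,u)$ and $b_1(u):=0$, so that $X=\mathcal P(U)$. The cone in (H) is generated by a compact convex set that does not contain the origin, so it is closed.

The cone $X$ has nonempty interior and therefore contains a basis of $\mathbb R^6$. Let $c_1,\dots,c_6$ be the dual basis. The objective map is then a linear isomorphism that carries $X$ onto a closed convex cone $X'\supset\mathbb R^6_+$. The upper image is $X'$. The third set is $X'+\operatorname{int}\mathbb R^6_+$, whose closure is $X'$. Theorem 2.1 therefore applies to all three sets. $\square$
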